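# Semi-supervised linear regression: a short proof by exchangeability

Claude

*Autonomous unpublished manuscript*

**Summary.** Chen and Zhang (2023) showed that unlabeled covariates reduce the bias in estimating a high-dimensional regression coefficient, even when the linear model is correct and its slope is dense. We give a short proof of their main theorem. The hardest step of the original argument bounds the error of a pooled Lasso fit on the much smaller labeled sample, and we obtain a sharper bound from exchangeability and Markov's inequality. One identity then gives both the convergence rate and asymptotic normality, under weaker sparsity conditions. We also prove their companion theorem for sparse slopes, without assuming any result on the debiased Lasso.

**Key words:** debiased Lasso; exchangeability; non-sparse models; semi-supervised learning.

## 1. Introduction

When covariates are cheap and outcomes are expensive, a study yields a few complete records and many records without an outcome. Write $(Y_i,X_i)_{i\in\mathcal I}$ for the $n$ labeled samples and $(X_i)_{i\in\mathcal J}$ for the unlabeled ones, where $X_i\in\mathbb R^{d+1}$. Let $N=n+|\mathcal J|$. The target is the first coefficient $\theta$ in the regression of $Y$ on $X$.

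Chakrabortty and Cai (2018) and Azriel et al. (2022) used unlabeled data to gain efficiency in misspecified linear models, and Ying et al. (2026) pursue this goal in high dimensions. For correct models with dense slopes, Bradic et al. (2022) determined the supervised minimax rate. Chen and Zhang (2023), hereafter CZ, showed that unlabeled data can improve on it. Celentano and Montanari (2021) and Xiong et al. (2026) study other estimators in related settings. We know of no proof of the theorems of CZ other than the original.

The main result of CZ is the rate in their Theorem 1, which their Theorem 2 complements with a normal limit. Their estimator fits a Lasso to about $N$ covariate vectors and then uses its residuals on about $n$ of the same vectors. The sparsity may far exceed $n$, and CZ control these residuals by uniform concentration of the labeled Gram matrix over a cone. This leads to our question: *is a uniform bound on the labeled Gram matrix needed?*

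It is not. The Lasso does not know which of its training points carry labels, so each point bears the same expected share of its total squared error. Sections 2 and 3 state the results, numbered as in CZ. The Supplementary Materials below contain the complete proofs and identify the borrowed ideas.

Limits are taken as $n,d\to\infty$, and all parameters may depend on $n$. We write $a\ll b$ for $a/b\to0$, and "w.h.p." for "with probability tending to one". The positive constants $c,C$ depend only on the constants in the assumptions. For an index set $A$, put
$$\mathbb P_A(f)=|A|^{-1}\sum_{i\in A}f_i,\qquad \|f\|_A=\{\mathbb P_A(f^2)\}^{1/2}.$$

## 2. Inference under dense loadings

We use the model of CZ. The vectors $X_i=(Z_i,W_i^\top)^\top\sim N(0,\Sigma)$ and the errors $\varepsilon_i\sim N(0,\sigma_\varepsilon^2)$ are mutually independent, and
$$Y_i=X_i^\top\gamma^*+\varepsilon_i=\theta Z_i+W_i^\top\alpha^*+\varepsilon_i\quad(i\in\mathcal I),$$
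$$Z_i=W_i^\top\beta^*+v_i\quad(i\in\mathcal I\cup\mathcal J).$$
Here $\beta^*$ is the population slope of $Z$ on $W$, so $v_i\sim N(0,\sigma_v^2)$ is independent of $(W_i,\varepsilon_i)$. Put $s=\|\beta^*\|_0$, $M=\|\gamma^*\|_2$ and $L=M+\sigma_\varepsilon$.

### 2.1 The sparsity-robust estimator

Split $\mathcal I$, independently of the data, into $\mathcal I_1$ and $\mathcal I_2$, both of size of order $n$. Let $\bar{\mathcal J}=\mathcal I_1\cup\mathcal J$ and $\widehat\Sigma_W=\mathbb P_{\bar{\mathcal J}}(WW^\top)$. With $\lambda_\beta\asymp(\log d/N)^{1/2}$ and $\lambda_u\asymp L(\log d/n)^{1/2}$, define
$$\hat\beta\in\arg\min_\beta\big\{\|Z-W^\top\beta\|_{\bar{\mathcal J}}^2+\lambda_\beta\|\beta\|_1\big\},$$
$$\hat u\in\arg\min_u\big\{u^\top\widehat\Sigma_Wu:\ \|\mathbb P_{\mathcal I_2}(WY)-\widehat\Sigma_Wu\|_\infty\le\lambda_u\big\}.$$
Set $\hat u=0$ if the second program is infeasible. By strict convexity, the fitted values $W_i^\top\hat\beta$ and $W_i^\top\hat u$, $i\in\bar{\mathcal J}$, do not depend on the choice of minimizers.

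With $\hat v_i=Z_i-W_i^\top\hat\beta$ and $\hat\sigma_{v,1}=\|\hat v\|_{\mathcal I_1}$, the estimator of CZ is
$$\hat\theta_{\rm SR}=\frac{\mathbb P_{\mathcal I_1}(\hat vY)-\mathbb P_{\bar{\mathcal J}}(\hat v\,W^\top\hat u)}{\hat\sigma_{v,1}^2}.$$
Their standard error can be written as $\hat\sigma_{\rm SR}=\|\hat a\|_2/\hat\sigma_{v,1}$, where
$$\hat a_i=1\{i\in\mathcal I_1\}\frac{Y_i-\hat\theta_{\rm SR}\hat v_i}{|\mathcal I_1|}-\frac{W_i^\top\hat u}{|\bar{\mathcal J}|},\qquad i\in\bar{\mathcal J}.$$

As in the proofs of CZ, each tuning parameter is at least a sufficiently large constant times its stated order. The required constant depends only on the split proportions and on $C_\Sigma$ below.

### 2.2 Theoretical properties

**Assumption 1 (Bounded eigenvalues).** The spectrum of $\Sigma$ lies in $[1/C_\Sigma,C_\Sigma]$ for a constant $C_\Sigma>1$.

Since $v_i=X_i^\top(1,-\beta^{*\top})^\top$, this gives
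$$(1+\|\beta^*\|_2^2)/C_\Sigma\le\sigma_v^2\le{\rm var}(Z)\le C_\Sigma,\qquad {\rm var}(Y)\le C_\Sigma L^2.\tag{1}$$
Define
$$\rho=\frac{s\log d}{(Nn)^{1/2}},\qquad\eta=\Big(\frac{s\log d}{N}\Big)^{1/2},\qquad\text{so that }\ \eta^2\le\rho .$$

**Theorem 1.** *Under Assumption 1, if $s\ll N/\log d$, then*
$$\hat\theta_{\rm SR}-\theta=O_p\big[(M+\sigma_\varepsilon)\{n^{-1/2}+\min(\rho,\eta)\}\big].$$

**Remark 1 (Relation to the original statement).** Theorem 1 of CZ assumes the stronger condition $s\ll(Nn)^{1/2}/\log d$ and has $\rho$ in place of $\min(\rho,\eta)$. It is therefore contained in Theorem 1. Our bound is of strictly smaller order when $s\log d\gg\max(n,N^{1/2})$.

**Theorem 2.** *Under Assumption 1, if $s\ll\max(N^{1/2},N/n)/\log d$ and $M/\sigma_\varepsilon=O(1)$, then*
$$\hat\theta_{\rm SR}-\theta=O_p\{(M+\sigma_\varepsilon)n^{-1/2}\},\qquad(\hat\theta_{\rm SR}-\theta)/\hat\sigma_{\rm SR}\xrightarrow{\rm d}N(0,1).$$

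Theorem 2 of CZ is the case $s\ll N^{1/2}/\log d$. For a fully dense $\beta^*$ with $d>n$, their requirement $N\gg d^2\log^2d$ is reduced to $N\gg nd\log d$.

## 3. Efficiency under sparse structures

This section treats the companion result, in which $k=\|\gamma^*\|_0$ is small and $\sigma_\varepsilon>0$. Nothing in it is needed for Theorems 1 and 2.

### 3.1 The degrees-of-freedom adjusted estimator

With $\lambda_\gamma\asymp\sigma_\varepsilon(\log d/n)^{1/2}$, let $\hat\gamma$ minimize $\|Y-X^\top\gamma\|_{\mathcal I}^2+\lambda_\gamma\|\gamma\|_1$. Put $R_i=Y_i-X_i^\top\hat\gamma$ and $\hat q=\|\hat\gamma\|_0$. Let $\hat\beta_{\rm DFA}$, a function of the covariates only, minimize $\|\beta\|_1$ subject to
$$\|\mathbb P_A\{W(Z-W^\top\beta)\}\|_\infty\le(N/|A|)^{1/2}\lambda_\beta\quad\text{for }A=\mathcal I\text{ and }A=\mathcal I\cup\mathcal J.\tag{2}$$
Now taking $\hat v_i=Z_i-W_i^\top\hat\beta_{\rm DFA}$, CZ define
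$$\hat\theta_{\rm DFA}=\hat\gamma_1+\frac{\mathbb P_{\mathcal I}(\hat vR)}{(1-\hat q/n)\mathbb P_{\mathcal I}(\hat vZ)},\qquad\hat\sigma_{\rm DFA}=\frac{\|R\|_{\mathcal I}}{\|\hat v\|_{\mathcal I}}.$$

### 3.2 Theoretical properties

Let $\sigma^2=E(v^2\varepsilon^2)/\sigma_v^4=\sigma_\varepsilon^2/\sigma_v^2$.

**Theorem 3.** *Under Assumption 1, if $\rho\to0$ and $k\ll n/\log d$, then*
$$\hat\theta_{\rm DFA}-\theta=O_p\big[\sigma_\varepsilon\{n^{-1/2}+\min(k\log d/n,\rho)\}\big],\qquad\hat\sigma_{\rm DFA}^2/\sigma^2=1+o_p(1).$$
*If also $k\ll n^{1/2}/\log d$ or $s\ll N^{1/2}/\log d$, then $\hat\theta_{\rm DFA}-\theta=O_p(\sigma_\varepsilon n^{-1/2})$ and*
$$n^{1/2}(1-\hat q/n)(\hat\theta_{\rm DFA}-\theta)/\sigma\xrightarrow{\rm d}N(0,1).$$

This is Theorem 3 of CZ without the conditions $k\ll d$ and $\Sigma_{jj}\le1$.

## 4. Discussion

A fit that treats its i.i.d. training points symmetrically is as accurate on any fixed subsample, in order of probability, as on the whole sample. This observation removes the main technical step from the analysis of $\hat\theta_{\rm SR}$. It is not specific to the Lasso and may be useful for other nuisance estimators trained on pooled covariates.

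Our proofs use the Gaussian model with a common covariate law, which is the setting of Theorems 1–3 of CZ. Their supplement also treats covariate shift and sub-Gaussian designs, and their proof of Theorem 1 is written to cover both. We do not address those extensions. In particular, exchangeability fails under covariate shift.

# Supplementary Materials

## S1. Comparison with existing proofs

**Comparison with Chen and Zhang (2023).** Their proof of Theorem 1 uses twelve lemmas. The longest, their Lemma S11, combines a covariance concentration theorem, a union bound over supports, and the convex-hull reduction of Rudelson and Zhou (2013). It yields $\|W^\top(\hat\beta-\beta^*)\|_{\mathcal I_1}^2=O_p(\rho)$. Lemma 4 below gives the better bound $O_p(\eta^2)$ in three sentences.

There are three further simplifications.

- One Gaussian regression identity replaces the Orlicz-norm and Bernstein estimates. It also avoids their restriction $\log d=O(n)$.
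- All terms linear in $\hat\beta-\beta^*$ are collected into one inner product.
- Writing the standard error as a Euclidean norm reduces its lower bound and its consistency to two triangle inequalities.

We keep their feasible point for the program defining $\hat u$. We also keep their conditioning argument for the leading term, which follows Javanmard and Montanari (2014).

**Comparison with standard arguments.** Lemmas 1–3 are standard, and we prove them for completeness. Lemma 2 is a form of the restricted eigenvalue bound of Raskutti et al. (2010), proved by the method of Plan and Vershynin (2014, Lemma 2.1). Lemma 3 is the calculation of Bickel et al. (2009). The symmetry in Lemma 4 is familiar from leave-one-out bounds and conformal prediction (Vovk et al., 2005). Our contribution is its use in this problem.

**Comparison with Bellec and Zhang (2022).** For Theorem 3, CZ quote the normal limit that Bellec and Zhang (2022) proved by Gaussian interpolation. Lemma 5 proves the required expansion directly, by assembling known ideas. The Stein approach and the Lasso derivative come from Bellec and Zhang (2021, 2022, 2023). Lipschitz extension from a good event is used by Bellec (2023), and the bound on the selected model size follows Zhang and Huang (2008).

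## S2. Auxiliary lemmas

Assumption 1 is in force, index sets are nonrandom, and $\kappa=1/(2C_\Sigma^{1/2})$. Theorems 1 and 2 use only Lemmas 1–4.

**Lemma 1.** *Let $(X_i,G_i)_{i\in A}$ be i.i.d. centered Gaussian vectors with $G_i$ scalar and ${\rm var}(G_i)\le\tau^2$. If $|A|\to\infty$, then w.h.p.*
$$\|\mathbb P_A(XG)-E(XG)\|_\infty\le2\tau(C_\Sigma\log d/|A|)^{1/2}.$$

**Lemma 2.** *If $t\log d\ll|A|$, then w.h.p.*
$$\|X^\top b\|_A\ge\kappa\|b\|_2\quad\text{whenever}\quad\|b\|_1^2\le t\|b\|_2^2.$$

Call this property ${\rm RE}(t)$. It covers every $t$-sparse $b$. Lemmas 1 and 2 also apply to the subvector $W$ of $X$.

**Lemma 3.** *Let $y_i=x_i^\top b^*+e_i$ for $i\in A$, with $\|b^*\|_0=t$. Suppose that the $x_i$ satisfy ${\rm RE}(16t)$ and that $\|\mathbb P_A(xe)\|_\infty\le\lambda/4$, where $\lambda>0$. Assume either*

*(a) $\hat b$ minimizes $\|y-x^\top b\|_A^2+\lambda\|b\|_1$, or*

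*(b) $\|\hat b\|_1\le\|b^*\|_1$ and $\|\mathbb P_A\{x(y-x^\top\hat b)\}\|_\infty\le\lambda/4$.*

*Then $h=\hat b-b^*$ satisfies $\|x^\top h\|_A+\|h\|_2\le C\lambda t^{1/2}$ and $\|h\|_1\le C\lambda t$.*

**Lemma 4.** *If $(g_i)_{i\in B}$ is exchangeable and $\emptyset\ne A\subseteq B$, then $P(\|g\|_A>K\|g\|_B)\le K^{-2}$ for every $K>0$.*

**Lemma 5.** *In the setting of Section 3, let $\sigma_\varepsilon=1$, $k\ll n/\log d$ and $h=\hat\gamma-\gamma^*$. Then $\hat q\le Ck$ w.h.p., and*
$$\mathbb P_{\mathcal I}(v\,X^\top h)=(1-\hat q/n)\sigma_v^2h_1+o_p(n^{-1/2}).$$

## S3. Proof of auxiliary lemmas

**Proof of Lemma 1.** We may take ${\rm var}(G)=\tau^2=1$. Write $X_i=\mu G_i+U_i$, where $\mu=E(XG)$ and $U_i$ is independent of $G_i$. Then $\mu_j^2+{\rm var}(U_{ij})\le C_\Sigma$ and
$$\mathbb P_A(XG)-\mu=\mu(\|G\|_A^2-1)+\mathbb P_A(UG).$$
The first term has sup norm $O_p(|A|^{-1/2})$. Given the $G_i$, each coordinate of the second is centered normal with variance at most $C_\Sigma\|G\|_A^2/|A|$. Its sup norm therefore exceeds $\|G\|_A(3C_\Sigma\log d/|A|)^{1/2}$ with probability at most $2(d+1)d^{-3/2}$. The claim follows because $\|G\|_A=1+o_p(1)$ and $d\to\infty$. ∎

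**Proof of Lemma 2.** Let $\omega_i$ be independent random signs. For a bounded set $K$ and a 1-Lipschitz $\psi$ with $\psi(0)=0$, the symmetrization and contraction inequalities (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) state that
$$E\sup_{b\in K}\big|\mathbb P_A\{\psi(X^\top b)\}-E\psi(X^\top b)\big|\le4E\sup_{b\in K}|b^\top\mathbb P_A(\omega X)|.$$
Take $\psi=|\cdot|$ and $K$ the unit $\ell_1$ ball, and call the supremum on the left $V$. Since $\mathbb P_A(\omega X)\sim N(0,\Sigma/|A|)$, we get $EV\le C(\log d/|A|)^{1/2}$, so $t^{1/2}V=o_p(1)$. For $\|b\|_1^2\le t\|b\|_2^2$,
$$\|X^\top b\|_A\ge\mathbb P_A(|X^\top b|)\ge\big[\{2/(\pi C_\Sigma)\}^{1/2}-t^{1/2}V\big]\|b\|_2.$$
The bracket exceeds $\kappa$ w.h.p. ∎

**Proof of Lemma 3.** Let $S$ be the support of $b^*$. In case (a), compare the objective at $\hat b$ and $b^*$. In case (b), use $\|\mathbb P_A(xx^\top)h\|_\infty\le\lambda/2$. Either way,
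$$\|x^\top h\|_A^2\le\tfrac\lambda2\|h\|_1+\lambda(\|b^*\|_1-\|\hat b\|_1)\le2\lambda\|h_S\|_1-\tfrac\lambda2\|h\|_1.$$
Hence $\|h\|_1\le4t^{1/2}\|h\|_2$, and ${\rm RE}(16t)$ gives $\kappa^2\|h\|_2^2\le\|x^\top h\|_A^2\le2\lambda t^{1/2}\|h\|_2$. All the bounds follow. ∎

**Proof of Lemma 4.** With $0/0=0$, the ratios $g_i^2/\|g\|_B^2$ have a common expectation, and their average over $B$ is at most one. Their average over $A$ thus has expectation at most one. Apply Markov's inequality. ∎

**Proof of Lemma 5 (needed only for Theorem 3).** If $k=0$, Lemmas 1 and 3 give $\hat\gamma=0$ w.h.p., so assume $k\ge1$. In this proof $X$ and $W$ are the labeled design matrices, $v,\varepsilon\in\mathbb R^n$, and $\lambda=\lambda_\gamma$. Put $f=Xh$, so that $R=\varepsilon-f$. The KKT condition is
$$X^\top R\in(n\lambda/2)\,\partial\|\hat\gamma\|_1.$$

*Step 1: A good event.* Choose an integer $t$ with $k\ll t\ll n/\log d$. Let $\mathcal E$ be the event that ${\rm RE}(t)$ holds on $\mathcal I$ and
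$$\|X^\top\varepsilon\|_\infty\le n\lambda/4,\qquad\|\varepsilon\|_2\le2n^{1/2},\qquad\max_{|T|\le t}\|X_T\|_{\rm op}\le2(C_\Sigma n)^{1/2}.$$
An $n\times j$ standard Gaussian matrix has norm above $n^{1/2}+j^{1/2}+x$ with probability at most $2e^{-x^2/2}$ (Vershynin, 2012, Corollary 5.35). For large $n$, the last condition thus fails with probability at most $2(d+2)^te^{-n/8}\to0$. With Lemmas 1 and 2, this gives $P(\mathcal E)\to1$.

On $\mathcal E$ and for large $n$, Lemma 3 shows that every Lasso solution satisfies
$$\|f\|_2^2+n\|h\|_2^2\le Ck\log d,\qquad|h_1|\le1,\qquad\|R\|_2\le3n^{1/2}.\tag{S1}$$
By KKT, every active column $X_j$ has $|X_j^\top f|\ge n\lambda/4$. A set $T$ of $\min(\hat q,t)$ active columns therefore satisfies
$$|T|n^2\lambda^2/16\le\|X_T^\top f\|_2^2\le Cnk\log d.$$
So $|T|\le Ck$, which forces $\hat q\le Ck\le t/2$. Any two solutions have the same fit and a $t$-sparse difference, so the solution is unique by ${\rm RE}(t)$.

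*Step 2: Lipschitz dependence on $v$.* Fix $(W,\varepsilon)$, so that $X=(W\beta^*+v,\,W)$ is a function of $v$. Let $\mathcal G$ be the set of $v$ for which $\mathcal E$ holds. For $v,\tilde v\in\mathcal G$, put $\Delta=v-\tilde v$ and $b=h-\tilde h$. Then $f-\tilde f=Xb+\tilde h_1\Delta$. By monotonicity of the subdifferential,
$$0\le b^\top(X^\top R-\tilde X^\top\tilde R)=-\|Xb\|_2^2-\tilde h_1\Delta^\top Xb+b_1\Delta^\top\tilde R.$$
Since $b$ is $t$-sparse, $|b_1|\le\|b\|_2\le\|Xb\|_2/(\kappa n^{1/2})$. With (S1), this gives $\|Xb\|_2\le(1+3/\kappa)\|\Delta\|_2$. Thus $f$ is $C$-Lipschitz on $\mathcal G$.

Kirszbraun's theorem extends any Lipschitz map from a subset of $\mathbb R^n$ into $\mathbb R^n$ to the whole space, with the same constant (Federer, 1969, 2.10.43). Extending $f$ and projecting onto a ball gives a $C$-Lipschitz map $F$ with $F=f$ on $\mathcal G$ and $\|F\|_2^2\le Ck\log d$ everywhere.

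*Step 3: The Jacobian.* Partition $\mathcal G$ into finitely many Borel sets according to the support $S$ and signs $z$ of $\hat\gamma$. On each piece,
$$f=X_S\hat\gamma_S-X\gamma^*,\qquad X_S^\top(\varepsilon-f)=n\lambda z/2.$$
These equations define a smooth function of $v$ on the open set where $X_S$ has full column rank, which contains the piece. Differentiating gives
$$df=h_1\,dv+X_S\,d\hat\gamma_S,\qquad X_S^\top df=e_{1,S}R^\top dv,$$
where $e_{1,S}$ is the first coordinate vector restricted to $S$.

Let $\Pi$ be the orthogonal projection onto the range of $X_S$, and let $w=X_S(X_S^\top X_S)^{-1}e_{1,S}$; both are zero if $S=\emptyset$. Locally Lipschitz maps that agree on a Borel set have equal derivatives almost everywhere on it. Hence, almost everywhere on $\mathcal G$, the Jacobian of $F$ is
$$DF=h_1(I_n-\Pi)+wR^\top,\qquad\|w\|_2\|R\|_2\le3/\kappa.$$
There, $|{\rm div}F-(n-\hat q)h_1|\le C$, and the Frobenius norm satisfies $\|DF\|_{\rm F}^2\le Ck\log d$. Almost everywhere off $\mathcal G$, the Lipschitz bound gives $\|DF\|_{\rm F}^2\le Cn$.

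*Step 4: Integration by parts.* For Lipschitz $F$ and $v\sim N(0,\sigma_v^2I_n)$, the second-order Stein formula (Bellec and Zhang, 2021, Theorem 2.1) gives
$$E(v^\top F-\sigma_v^2\,{\rm div}F)^2\le\sigma_v^2E\|F\|_2^2+\sigma_v^4E\|DF\|_{\rm F}^2.$$
Apply this given $(W,\varepsilon)$, restrict the left side to $\mathcal G$, and insert the bounds of Steps 2 and 3. Averaging over $(W,\varepsilon)$ yields
$$E\big[1_{\mathcal E}\{v^\top f-\sigma_v^2(n-\hat q)h_1\}^2\big]\le C\{k\log d+nP(\mathcal E^c)\}=o(n).$$
Markov's inequality completes the proof. ∎

## S4. Proof of the main results

**Proof of Theorem 1.** Put
$$\delta=\hat\beta-\beta^*,\qquad g_i=W_i^\top\delta,\qquad\phi=\alpha^*+\theta\beta^*,\qquad r_i=W_i^\top\phi+\varepsilon_i.$$
Then $\hat v_i=v_i-g_i$ and $Y_i=r_i+\theta v_i$. Define also $Y_i'=r_i-\theta v_i$.

*Step 1: The Lasso.* By Lemma 1 with $G=v$ and Lemma 2, Lemma 3(a) applies on $\bar{\mathcal J}$ w.h.p. Permuting the i.i.d. vectors $(X_i)_{i\in\bar{\mathcal J}}$ leaves the Lasso objective unchanged, and so permutes its unique fitted values. Thus $(g_i)_{i\in\bar{\mathcal J}}$ is exchangeable. Lemmas 3 and 4 give
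$$\|\delta\|_1=O_p(s\lambda_\beta),\qquad\|g\|_{\bar{\mathcal J}}+\|g\|_{\mathcal I_1}=O_p(\eta).\tag{S2}$$
In particular, $\hat\sigma_{v,1}=\|v-g\|_{\mathcal I_1}=\sigma_v+o_p(1)$.

*Step 2: The debiasing direction.* The variables $Y$, $Y'$ and $W^\top\phi$ have the same covariance with $W$. Each has variance at most ${\rm var}(Y)\le C_\Sigma L^2$. By Lemma 1, w.h.p. the three vectors
$$\mathbb P_{\mathcal I_2}(WY),\qquad\mathbb P_{\mathcal I_1}(WY'),\qquad\widehat\Sigma_W\phi$$
all lie within $\lambda_u/2$ of $E(WY)$ in sup norm. On this event $\phi$ is feasible for the program defining $\hat u$, and
$$\|W^\top\hat u\|_{\bar{\mathcal J}}\le\|W^\top\phi\|_{\bar{\mathcal J}}=O_p(L),\qquad\|\widehat\Sigma_W\hat u-\mathbb P_{\mathcal I_1}(WY')\|_\infty\le2\lambda_u.\tag{S3}$$

*Step 3: The identity.* Since $\hat v(Y-\theta\hat v)=(v-g)(r+\theta g)=vr-gY'-\theta g^2$,
$$\hat\sigma_{v,1}^2(\hat\theta_{\rm SR}-\theta)=\sum_{i\in\bar{\mathcal J}}a_iv_i+B-\theta\|g\|_{\mathcal I_1}^2,\tag{S4}$$
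where
$$a_i=1\{i\in\mathcal I_1\}\frac{r_i}{|\mathcal I_1|}-\frac{W_i^\top\hat u}{|\bar{\mathcal J}|},\qquad B=\mathbb P_{\bar{\mathcal J}}(g\,W^\top\hat u)-\mathbb P_{\mathcal I_1}(gY').$$
Equivalently, $B=\delta^\top\{\widehat\Sigma_W\hat u-\mathbb P_{\mathcal I_1}(WY')\}$. By (S2) and (S3), the Hölder and Cauchy–Schwarz inequalities give, respectively, w.h.p.
$$|B|\le2\lambda_u\|\delta\|_1=O_p(L\rho),$$
$$|B|\le\|g\|_{\bar{\mathcal J}}\|W^\top\hat u\|_{\bar{\mathcal J}}+\|g\|_{\mathcal I_1}\|Y'\|_{\mathcal I_1}=O_p(L\eta).$$
Also $|\theta|\,\|g\|_{\mathcal I_1}^2=O_p(L\eta^2)$, and eventually $\eta^2\le\min(\rho,\eta)$. The last two terms of (S4) are therefore $O_p\{L\min(\rho,\eta)\}$.

The vector $a$ depends only on $(W_i)_{i\in\bar{\mathcal J}}$, $(\varepsilon_i)_{i\in\mathcal I_1}$ and the samples in $\mathcal I_2$. It is thus independent of $(v_i)_{i\in\bar{\mathcal J}}$. Given $a$, the first term of (S4) is exactly $N(0,\sigma_v^2\|a\|_2^2)$. By the triangle inequality, $|\mathcal I_1|\le|\bar{\mathcal J}|$ and (S3), w.h.p.
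$$\big|\,|\mathcal I_1|^{1/2}\|a\|_2-\|r\|_{\mathcal I_1}\big|\le\|W^\top\phi\|_{\bar{\mathcal J}}.\tag{S5}$$
Hence $\|a\|_2=O_p(Ln^{-1/2})$, and (S4) proves the theorem. ∎

**Proof of Theorem 2.** The sparsity condition gives $\eta\to0$ and $\min(\rho,\eta)\ll n^{-1/2}$. The rate follows from Theorem 1, and the last two terms of (S4) are $o_p(Ln^{-1/2})$.

Let $\tau^2={\rm var}(W^\top\phi)$, so that ${\rm var}(r)=\tau^2+\sigma_\varepsilon^2\le C_\Sigma L^2$. By (S5), w.h.p.
$$|\mathcal I_1|^{1/2}\|a\|_2\ge(\tau^2+\sigma_\varepsilon^2)^{1/2}-\tau-o_p(L)\ge\frac{\sigma_\varepsilon^2}{2C_\Sigma^{1/2}L}-o_p(L).$$
Since $L=O(\sigma_\varepsilon)$, we have $\|a\|_2\ge cLn^{-1/2}$ w.h.p.

Next, $Y_i-\hat\theta_{\rm SR}\hat v_i-r_i=\theta g_i-(\hat\theta_{\rm SR}-\theta)\hat v_i$, so
$$|\mathcal I_1|^{1/2}\|\hat a-a\|_2\le|\theta|\,\|g\|_{\mathcal I_1}+|\hat\theta_{\rm SR}-\theta|\,\hat\sigma_{v,1}=o_p(L).$$
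Thus $\|\hat a\|_2/\|a\|_2=1+o_p(1)$. Dividing (S4) by $\hat\sigma_{v,1}\|\hat a\|_2$ gives
$$\frac{\hat\theta_{\rm SR}-\theta}{\hat\sigma_{\rm SR}}=\frac{\sum_{i\in\bar{\mathcal J}}a_iv_i}{\sigma_v\|a\|_2}+o_p(1).$$
The first term on the right is standard normal. ∎

**Proof of Theorem 3.** Rescale $Y$ so that $\sigma_\varepsilon=1$. Put $\ell=(\log d/n)^{1/2}$, $h=\hat\gamma-\gamma^*$, $\delta=\hat\beta_{\rm DFA}-\beta^*$ and $g_i=W_i^\top\delta$. Write $\mathbb P=\mathbb P_{\mathcal I}$.

By Lemma 1, $\beta^*$ satisfies (2) w.h.p. In view of Lemmas 1 and 2, Lemma 3(a) applies to $\hat\gamma$, and Lemma 3(b) applies to $\hat\beta_{\rm DFA}$ on $\mathcal I\cup\mathcal J$ with $\lambda=4\lambda_\beta$. Therefore
$$\|h\|_2+\|X^\top h\|_{\mathcal I}=o_p(1),\quad\|h\|_1=O_p(k\ell),\quad\|\delta\|_2=O_p(\eta),\quad\ell\|\delta\|_1=O_p(\rho).$$

By Lemma 1, (2) and KKT, the vectors $\mathbb P(Wv)$, $\mathbb P(WZ)-E(WZ)$, $\mathbb P(W\hat v)$ and $\mathbb P(XR)$ have sup norm $O_p(\ell)$. Also $\|E(WZ)\|_2\le C_\Sigma$. It follows that
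$$\|g\|_{\mathcal I}^2=\delta^\top\mathbb P\{W(v-\hat v)\}=O_p(\rho),\qquad\mathbb P(gR)=O_p(\rho),$$
$$D:=\mathbb P(\hat vZ)=\mathbb P(vZ)-\delta^\top\mathbb P(WZ)=\sigma_v^2+O_p(n^{-1/2}+\eta+\rho).$$
In particular, $\|\hat v\|_{\mathcal I}=\sigma_v+o_p(1)$ and $\|R\|_{\mathcal I}=1+o_p(1)$, which proves the claim about $\hat\sigma_{\rm DFA}$.

We now expand in two ways the quantity
$$Q:=(1-\hat q/n)D(\hat\theta_{\rm DFA}-\theta)=(1-\hat q/n)Dh_1+\mathbb P(\hat vR).$$

*First expansion.* Given the covariates, $\mathbb P(g\varepsilon)$ is $N(0,\|g\|_{\mathcal I}^2/n)$, so it is $o_p(n^{-1/2})$. Substituting $R=\varepsilon-Zh_1-W^\top h_{-1}$ and using $\hat q=O_p(k)$ from Lemma 5,
$$Q-\mathbb P(v\varepsilon)=-\mathbb P(g\varepsilon)-(\hat q/n)Dh_1-h_{-1}^\top\mathbb P(W\hat v)=o_p(n^{-1/2})+O_p(k\log d/n).$$

*Second expansion.* By Lemma 5,
$$Q_0:=(1-\hat q/n)\sigma_v^2h_1+\mathbb P(vR)=\mathbb P(v\varepsilon)+o_p(n^{-1/2}).$$
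By (1), $|\mathbb P(vR)|\le(1+\|\beta^*\|_1)\|\mathbb P(XR)\|_\infty=O_p\{(1+s^{1/2})\ell\}$. The last display gives the same bound for $h_1$. Since $\eta(1+s^{1/2})\ell\le2\rho$, we get $\eta h_1=O_p(\rho)$. Together with $h_1=o_p(1)$, this yields
$$Q-Q_0=(1-\hat q/n)(D-\sigma_v^2)h_1-\mathbb P(gR)=o_p(n^{-1/2})+O_p(\rho).$$

Combining the two expansions,
$$Q=\mathbb P(v\varepsilon)+o_p(n^{-1/2})+O_p\{\min(k\log d/n,\rho)\}.$$
Finally, $D=\sigma_v^2+o_p(1)$, $\hat q/n=o_p(1)$, and $n^{1/2}\mathbb P(v\varepsilon)/\sigma_v\xrightarrow{\rm d}N(0,1)$ by the central limit theorem. The remaining claims follow from Slutsky's theorem. ∎
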